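# Which second-order linear equations preserve the Barron norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat equation acts on a two-layer ReLU network by moving its neurons at random, which explains its dimension-free Barron norm estimate. We determine which other equations behave in this way. For $d\ge2$ and continuous, possibly degenerate coefficients with the usual growth, the solution operator has norm at most $e^{\kappa t}$ on Barron space if and only if the diffusion matrix is quadratic, the drift is affine and the potential is constant. The exponent $\kappa$ is explicit and contains no dimensional factor. For every other diffusion matrix, the Barron norm of some neuron jumps at $t=0$. We bound the jump from below, compute it exactly for compactly supported smooth perturbations of a constant matrix, and show that it can be exponential in $d$. For periodic or stationary random coefficients in divergence form, a whole-space estimate with any finite constant forces constant coefficients. This disproves estimates recently claimed for VMO coefficients.

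## 1 Introduction and main results

### 1.1 Introduction

Neural networks are a common tool for partial differential equations whose dimension is too large for a grid. One explanation of their success would be a regularity theory in Barron space, whose elements are approximated by two-layer networks at a rate independent of the dimension (Barron, 1993; E & Wojtowytsch, 2022b). Such a theory should bound the Barron norm of a solution by that of its data.

E & Wojtowytsch (2022a) proved such bounds for the heat and screened Poisson equations, using translation invariance. Chen et al. (2021) approximated solutions of variable-coefficient equations by Barron functions. In spectral Barron spaces, Chen et al. (2026) and Choulli et al. (2026) treated variable leading coefficients perturbatively, and Ji & Wang (2026) obtained parabolic estimates without smallness. Grohs et al. (2023) constructed networks for Kolmogorov equations whose stochastic flow is affine. For the ReLU Barron space, obstructions are known to arise from boundaries and from nonlinear changes of variables (E & Wojtowytsch, 2022a,b; Wojtowytsch, 2026).

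Our starting point is the manuscript [BG], which asserts that estimates like those for the heat equation hold for all uniformly elliptic VMO coefficients. Its argument transfers the Green's function from the input of a network to the parameters of its neurons. This raises a question that, to our knowledge, has not been asked: *for which equations is that transfer possible, and what does it cost for the others?*

Our contributions are the following.

1. **A complete classification.** The Barron norm grows at most like $e^{\kappa t}$ exactly for polynomial diffusions with constant potential. For these equations the neurons follow a dual diffusion. Necessity can be detected on arbitrarily small balls.
2. **The cost of other coefficients.** The norm of a neuron jumps at time zero. The jump is governed by the diffusion matrix on the hyperplane where the neuron bends.
3. **Rigidity for rough coefficients.** For recurrent measurable coefficients, the Green's operator is bounded on the Barron space of $\mathbb R^d$ only if the coefficients are constant.

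Throughout, $d\ge2$. We write $\bar x=(x,1)$ and, for $\theta=(w,\beta)\in\mathbb R^d\times\mathbb R$,
$$\sigma_\theta(x)=(\theta\cdot\bar x)_+,\qquad H_\theta=\{x:\theta\cdot\bar x=0\}.$$
Given a norm $N$ on $\mathbb R^{d+1}$, the Barron norm is
$$\|f\|_{\mathcal B(\Omega)}=\inf\Big\{\int N(\theta)\,d|\mu|:\ f=\int\sigma_\theta\,d\mu(\theta)\text{ on }\Omega\Big\},$$
where $\mu$ ranges over finite signed measures with a first moment. We abbreviate $\mathcal B=\mathcal B(\mathbb R^d)$. Unless stated otherwise $N$ is Euclidean. The choice $|w|+|\beta|$ changes the norm by a factor of at most $\sqrt2$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total variation of a measure, and $Z$ is a standard normal variable.

### 1.2 Barron norm estimates for parabolic equations

Consider $\partial_tu=\mathcal Lu$, $u(0,\cdot)=g$, where
$$\mathcal Lu=\sum_{i,j}a^{ij}(x)D_{ij}u+b(x)\cdot Du-c(x)u.$$
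Put $A=(a^{ij})$ and $a_w(x)=w\cdot A(x)w$.

**Assumptions 1.**

1. *The coefficients are continuous, and $A$ is symmetric and positive semidefinite.*
2. *$\|A(x)\|\le C(1+|x|^2)$, $|b(x)|\le C(1+|x|)$ and $|c(x)|\le C$.*
3. *For each $x$ we fix a weak solution $X^x$ of $dX=b(X)dt+\Sigma(X)dW$, $X_0=x$, where $\Sigma=(2A)^{1/2}$. Its law is measurable in $x$.*

When $\Sigma$ and $b$ are Lipschitz, there is exactly one such choice of laws. By the solution we mean the Feynman–Kac solution
$$P_tg(x)=\mathbb E\big[e^{-\int_0^tc(X_r^x)dr}g(X_t^x)\big].$$

**Theorem 1** (Classification). *Under Assumptions 1, the following are equivalent.*

*(a) The entries of $A$ are polynomials of degree at most two, $b$ is affine and $c$ is constant.*

*(b) There is $\kappa\in\mathbb R$ such that $\|P_tg\|_{\mathcal B}\le e^{\kappa t}\|g\|_{\mathcal B}$ for all $t\ge0$ and $g\in\mathcal B$.*

*(c) For every $\theta$, every point lies in an open ball $\Omega$ on which $\|P_t\sigma_\theta\|_{\mathcal B(\Omega)}\le N(\theta)+O(t)$ as $t\downarrow0$.*

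*(d) Every $P_t$ preserves the set of networks $\int\sigma_\theta\,d\mu$ with $\mu\ge0$.*

*If (a) holds and $b(x)=B\bar x$, one may take*
$$\kappa=\|A(0)+\tfrac12\Delta A\|+\|B\|-c.\tag{1}$$
*The implication (c)$\Rightarrow$(a) holds for every norm $N$.*

For the Black–Scholes equation with volatilities $v_i$, arbitrary correlations and a nonnegative interest rate, (1) gives $\kappa=\frac12\max_iv_i^2$ in every dimension.

To describe the remaining equations, let $w\ne0$ and let $\Omega$ be an open convex set meeting $H_\theta$. Define
$$J_\theta(\Omega)=\inf\Big\{\|\nu\|:\ \int e^{i\tau\ell\cdot\bar x}d\nu(\ell)=e^{-\tau^2a_w(x)}\ \text{ for all }\tau>0,\ x\in H_\theta\cap\Omega\Big\}.\tag{2}$$
Here $\nu$ ranges over finite signed measures on $\theta^\perp\subset\mathbb R^{d+1}$, and $\inf\emptyset=\infty$. Multiplying $\theta$ by a positive number does not change $J_\theta$.

**Theorem 2** (The jump at time zero). *Let Assumptions 1 hold and let $N$ be any norm.*

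*(i) We have*
$$\liminf_{t\downarrow0}\|P_t\sigma_\theta\|_{\mathcal B(\Omega)}\ge J_\theta(\Omega)N(\theta).$$
*Moreover $J_\theta(\Omega)\ge1$, with equality if and only if $a_w$ agrees on $H_\theta\cap\Omega$ with a polynomial of degree at most two that is nonnegative on $H_\theta$. If $A$ is not a polynomial of degree at most two, then $J_\theta(\Omega)>1$ for some $\theta$ and some ball $\Omega$.*

*(ii) Suppose that $b=0$, $c=0$, and $A$ is smooth, positive definite and constant outside a compact set. Then $\|P_t\sigma_\theta\|_{\mathcal B}\to J_\theta(\mathbb R^d)N(\theta)$ as $t\downarrow0$, and*
$$\lim_{t\downarrow0}\|P_t\|_{\mathcal B\to\mathcal B}=\sup_{\theta:\,w\ne0}J_\theta(\mathbb R^d)<\infty.$$

**Corollary 1.** *Let $b=0$, $c=0$ and*
$$A(x)=\operatorname{diag}\Big(1+\frac2{d-1}\sum_{j=2}^de^{-x_j^2},\,1,\dots,1\Big).$$
*Then $\liminf_{t\downarrow0}\|P_t\|_{\mathcal B\to\mathcal B}\ge(32/27)^{(d-1)/2}$.*

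In this example $I\le A\le3I$, the operator is also in divergence form, and the entries of $A$ have Barron norm bounded independently of $d$.

**Remark 1** (Related ideas). The processes in (a) are the polynomial diffusions on $\mathbb R^d$ (Filipović & Larsson, 2016). Our proof of sufficiency is a multidimensional form of the duality with kernel $e^{xy}$; see Carinci et al. (2015) and Foucart & Vidmar (2025). For affine stochastic flows, sufficiency also follows from the representation used by Grohs et al. (2023). Appendix C shows that class (a) is strictly larger.

Our proof of necessity is a positive maximum principle on the space of neurons, in the spirit of Courrège (1966). Janson & Tysk (2004) and Lions & Musiela (2006) characterized preservation of the cone of all convex functions, and the former already found this to be very restrictive when $d\ge2$. For $d=1$, every smooth uniformly parabolic equation $u_t=a(x)u_{xx}$ preserves convexity, so the restriction $d\ge2$ in Theorem 1 is needed.

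### 1.3 Barron norm estimates for elliptic equations

Under Assumptions 1, the Feynman–Kac solution of $\lambda u-\mathcal Lu=f$ is $K_\lambda f=\int_0^\infty e^{-\lambda t}P_tf\,dt$ for large $\lambda$.

**Theorem 3.** *Condition (a) holds if and only if there is $\kappa$ such that $\|K_\lambda f\|_{\mathcal B}\le(\lambda-\kappa)^{-1}\|f\|_{\mathcal B}$ for all $f\in\mathcal B$ and all large $\lambda$. One may take $\kappa$ from (1).*

Our last result allows an arbitrary constant in the estimate. Let $\mathcal Eu=-\operatorname{div}(ADu)+cu$.

**Assumptions 2.**

1. *$A$ is symmetric, $A$ and $c$ are measurable, $\Lambda^{-1}I\le A\le\Lambda I$ and $\Lambda^{-1}\le c\le\Lambda$.*
2. *For every $v\in\mathbb Z^d$ there are $r_k\to\infty$ with $(A,c)(\cdot+r_kv)\to(A,c)$ in $L^1_{\rm loc}$.*

The second condition holds for periodic and almost periodic coefficients. By Poincaré recurrence, it also holds for almost every realization of a stationary random field.

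**Theorem 4.** *Under Assumptions 2, let $T=\mathcal E^{-1}$, or let $T=e^{-t\mathcal E}$ for a single $t>0$. There is $C<\infty$ with $\|Tf\|_{\mathcal B}\le C\|f\|_{\mathcal B}$ for all $f\in C_c^\infty(\mathbb R^d)$ if and only if $A$ and $c$ are constant almost everywhere.*

**Remark 2** (Comparison with [BG]). The matrix $(2+\cos x_1)I$ and the potential $1$ satisfy the hypotheses of Theorems 1 and 2 of [BG]. By Theorem 4, both estimates claimed there are false, even with larger constants. Lemma 2 of [BG] takes a Gaussian with frozen coefficients to be an exact Green's function, and Appendix K there treats those coefficients as independent of $x$. The dependence of the frozen variance on $x$ is what produces $J_\theta$. Theorem 4 and Corollary 1 concern the whole-space norm, as does [BG].

## 2 Preliminaries

### 2.1 Barron space

By homogeneity, representing measures can be moved to the compact set $\{N=1\}$. Weak-* compactness then shows that the infimum defining the norm is attained, and that the norm is lower semicontinuous under pointwise convergence. Bounded subsets of $\mathcal B$ are uniformly Lipschitz.

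**Lemma 1.** *The Schwartz space $\mathcal S(\mathbb R^d)$ embeds continuously in $\mathcal B$.*

*Proof.* Fourier inversion gives $f(x)=\int_{S^{d-1}}f_\omega(\omega\cdot x)\,d\omega$, where
$$f_\omega(s)=c_d\int_{\mathbb R}|\rho|^{d-1}\hat f(\rho\omega)e^{i\rho s}d\rho.$$
The function $|\rho|^{d+1}\hat f(\rho\omega)$ has three integrable derivatives. Hence $|f_\omega''(s)|\le C_f(1+|s|)^{-3}$ for a Schwartz seminorm $C_f$. Since $f_\omega$ and $f_\omega'$ vanish at $-\infty$, we have $f_\omega(s)=\int(s-r)_+f_\omega''(r)\,dr$. ∎

The next lemma is a local form of the Radon transform description of ReLU networks (Ongie et al., 2020). Fix $\theta$ with $w\neq0$ and $N(\theta)=1$, and an open convex $\Omega$ meeting $H_\theta$. Put
$$\Gamma=\{\tau\bar x:\tau>0,\ x\in\Omega\},\qquad f^\sharp(\tau\bar x)=\tau f(x),\qquad E=\theta^\perp,\qquad E_\Omega=E\cap\Gamma.$$
By Hahn–Banach there is $p$ with $\theta\cdot p=1$ and $|\theta'\cdot p|\le N(\theta')$ for all $\theta'$. We use the coordinates $(s,Y)\in\mathbb R\times E$ for the point $sp+Y$. For a test function $\Phi(s,Y)$, set
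$$R\Phi(\ell)=\int_E\Phi(\ell\cdot Y,Y)\,dY\quad(\ell\in E),\qquad\Phi_\varepsilon(s,Y)=\Phi(s/\varepsilon,Y).$$
Then $|R\Phi(\ell)|\le C/|\ell|$, so $R\Phi\in C_0(E)$, and $R\Phi_\varepsilon(\ell)=R\Phi(\ell/\varepsilon)$. If $\Phi\in C_c^\infty(\mathbb R\times E_\Omega)$, then $\Phi_\varepsilon\in C_c^\infty(\Gamma)$ for small $\varepsilon$.

**Lemma 2.** *For $f\in\mathcal B(\Omega)$ there is a signed measure $\nu$ on $E$ with $\|\nu\|\le\|f\|_{\mathcal B(\Omega)}$ and*
$$\iint f^\sharp\,\partial_s^2\Phi\,ds\,dY=\int R\Phi\,d\nu\qquad\text{for all }\Phi\in C_c^\infty(\Gamma).\tag{3}$$
*If $f$ has a nonnegative representing measure, then (3) holds with some finite $\nu\ge0$. For $f=\sigma_\theta$ it holds with $\nu=\delta_0$.*

*Proof.* Let $\mu$ represent $f$, so that $f^\sharp=\int(s\,\theta'\cdot p+\theta'\cdot Y)_+\,d\mu(\theta')$. If $\theta'\cdot p=0$, the integrand does not depend on $s$. Otherwise its second derivative in $s$ is $|\theta'\cdot p|\,\delta(s-\ell\cdot Y)$, where $\ell=\ell(\theta')$ is the orthogonal projection of $-\theta'/(\theta'\cdot p)$ on $E$. Let $\nu$ be the image of $|\theta'\cdot p|\,\mu$ under $\ell$. Choose $\mu$ optimal, nonnegative or equal to $\delta_\theta$, respectively. ∎

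### 2.2 Green's functions

We need two facts about the action of the Green's function on one neuron. They are proved in Appendix A.

**Lemma 3.** *Let Assumptions 1 hold and $w\ne0$. As $t\downarrow0$,*
$$P_t\sigma_\theta(x)=\mathbb E\big(\theta\cdot\bar x+\sqrt{2ta_w(x)}\,Z\big)_++o(\sqrt t)\tag{4}$$
*locally uniformly in $x$. In the sense of distributions,*
$$\frac{P_t\sigma_\theta-\sigma_\theta}{t}\to\mathcal L\sigma_\theta:=a_w\,\delta(\theta\cdot\bar x)+(w\cdot b)\mathbf 1_{\{\theta\cdot\bar x>0\}}-c\,\sigma_\theta.\tag{5}$$

We extend the coefficients to $\Gamma$ by
$$\mathbf a(\tau\bar x)=\tau^2a_w(x),\qquad\mathbf b(\tau\bar x)=\tau\,w\cdot b(x),\qquad\mathbf c(\tau\bar x)=c(x).$$
The map $f\mapsto f^\sharp$ is continuous on distributions, and
$$(\mathcal L\sigma_\theta)^\sharp=\mathbf a\,\delta(s)+(\mathbf b-s\mathbf c)\mathbf 1_{\{s>0\}}.\tag{6}$$

## 3 Proofs of the main theorems

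### 3.1 The dual diffusion

Assume (a). Let $\tilde A(w)$ be the symmetric $(d+1)\times(d+1)$ matrix defined by
$$\bar x\cdot\tilde A(w)\bar x=w\cdot A(x)w.$$
It is positive semidefinite, because the multiples of the vectors $\bar x$ are dense. Its entries are quadratic in $w$. A positive semidefinite matrix field with bounded second derivatives has a Lipschitz square root (Stroock & Varadhan, 1979, Theorem 5.2.3). Therefore
$$d\Theta_t=B^\top w_t\,dt+(2\tilde A(w_t))^{1/2}d\tilde W_t,\qquad\Theta_t=(w_t,\beta_t),\quad\Theta_0=\theta,$$
has a unique strong solution $\Theta^\theta$, which is measurable in $\theta$ and has all moments.

Take $\Theta^\theta$ independent of $X^x$. Let $h(z)=e^{i\xi z}$ and $F(r,r')=\mathbb Eh(\Theta_r\cdot\bar X_{r'})$. By Itô's formula, both partial derivatives of $F$ equal the continuous function
$$\mathbb E\big[a_{w_r}(X_{r'})\,h''(\Theta_r\cdot\bar X_{r'})+w_r\cdot b(X_{r'})\,h'(\Theta_r\cdot\bar X_{r'})\big].$$
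Hence $F(t,0)=F(0,t)$ for every $\xi$, so $\theta\cdot\bar X_t^x$ and $\Theta_t^\theta\cdot\bar x$ have the same law. For $g=\int\sigma_\theta\,d\mu$ this gives
$$P_tg=e^{-ct}\int\mathbb E\,\sigma_{\Theta_t^\theta}\,d\mu(\theta).\tag{7}$$
Since $\operatorname{tr}\tilde A(w)=w\cdot(A(0)+\frac12\Delta A)w$, we also have, with $\kappa$ from (1),
$$\frac d{dt}\mathbb E|\Theta_t|^2=2\,\mathbb E\big[\operatorname{tr}\tilde A(w_t)+w_t\cdot B\Theta_t\big]\le2(\kappa+c)\,\mathbb E|\Theta_t|^2.$$
Thus $\mathbb E|\Theta_t^\theta|\le e^{(\kappa+c)t}|\theta|$, and (7) proves (b) and (d).

### 3.2 Rigidity of the coefficients

**Lemma 4.** *Let Assumptions 1 hold. If $a_w$ is a polynomial of degree at most two on every hyperplane $H_{(w,\beta)}$, then $A$ is a polynomial of degree at most two. If $w\cdot b$ is affine on every such hyperplane, then $b$ is affine.*

*Proof.* For $v\perp w$ we have $(v\cdot D)^3a_w=0$. So the tempered distribution $w\cdot\hat Aw$ is supported in $\mathbb Rw$. Given $\xi\ne0$, choose finitely many $w_i$, none parallel to $\xi$, such that the $w_i\otimes w_i$ span the symmetric matrices. This is possible because $d\ge2$, and it shows that $\hat A$ vanishes near $\xi$. Hence $A$ is a polynomial, and the growth assumption bounds its degree. The same argument applies to $b$. ∎

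**Proposition 1.** *Let Assumptions 1 hold and let $N$ be any norm. Suppose that for every $\theta$ with $w\ne0$ and $N(\theta)=1$, and every $x_0\in H_\theta$, there are an open ball $\Omega\ni x_0$, times $t_k\downarrow0$ and functions $f_k\in\mathcal B(\Omega)$ such that*

- *$(f_k-\sigma_\theta)/t_k\to\mathcal L\sigma_\theta$ as distributions on $\Omega$, and*
- *either $\|f_k\|_{\mathcal B(\Omega)}\le1+O(t_k)$, or every $f_k$ has a nonnegative representing measure.*

*Then (a) holds.*

*Proof.* Let $\nu_k$ correspond to $f_k$ in Lemma 2. By (3) and (6), for $\Phi\in C_c^\infty(\Gamma)$,
$$\frac1{t_k}\Big(\int R\Phi\,d\nu_k-R\Phi(0)\Big)\to\mathcal T(\Phi):=\int(\mathbf a\,\partial_s^2\Phi)(0,Y)\,dY+\iint_{s>0}(\mathbf b-s\mathbf c)\,\partial_s^2\Phi.\tag{8}$$

*Step 1: the negative part of $\nu_k$ has mass $O(t_k)$.* In the second alternative we take $\nu_k\ge0$. In the first, choose $\Phi=\phi(s)\chi(Y)\in C_c^\infty(\Gamma)$ with $0\le\phi\le1=\phi(0)$, $\chi\ge0$ and $\int\chi=1$. Then $0\le R\Phi\le1=R\Phi(0)$, so (8) gives $\|\nu_k^+\|\ge1-O(t_k)$. Since $\|\nu_k\|\le1+O(t_k)$, the claim follows. Along a subsequence, $\nu_k^-/t_k$ converges weak-* to a finite measure $\Pi\ge0$.

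*Step 2: a maximum principle.* Let $\Phi\in C_c^\infty(\mathbb R\times E_\Omega)$ satisfy $R\Phi\ge0$ and $R\Phi(0)=0$. By (8),
$$\mathcal T(\Phi_\varepsilon)\ge-\int R\Phi(\ell/\varepsilon)\,d\Pi(\ell).$$
The integrand is bounded and tends to zero at every $\ell$. Therefore
$$\liminf_{\varepsilon\downarrow0}\mathcal T(\Phi_\varepsilon)\ge0.\tag{9}$$
A change of variables gives
$$\mathcal T(\Phi_\varepsilon)=\varepsilon^{-2}\int(\mathbf a\,\partial_s^2\Phi)(0,Y)\,dY+\iint_{s>0}\big[\varepsilon^{-1}\mathbf b(\varepsilon s,Y)-s\,\mathbf c(\varepsilon s,Y)\big]\partial_s^2\Phi.\tag{10}$$

*Step 3: test functions of both signs.* Let $U_r\subset E$ be the ball of radius $r$ about a point $Y_0$, with $U_{3r}\subset E_\Omega$. Fix $j\in\{0,1,2\}$, $v\in E$ and $\chi\in C_c^\infty(U_r)$. Choose $\psi\in C_c^\infty(-1,1)$ with $\psi(s)=s^j$ for $|s|\le\frac12$, and put
$$\Psi(s,Y)=\psi(s)\,\partial_v^{j+1}\chi(Y).$$
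If $|\ell|\le\gamma:=(2|Y_0|+2r)^{-1}$, then $\psi(\ell\cdot Y)=(\ell\cdot Y)^j$ on $U_r$. Integration by parts gives $R\Psi(\ell)=0$ for these $\ell$.

Put $\eta=r\gamma$. Take $\rho\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\tilde\chi\in C_c^\infty(U_{3r})$, both nonnegative, with $\rho=1$ on $\{\eta\le|s|\le1+\eta\}$ and $\tilde\chi=1$ on $U_{2r}$. For $|\ell|>\gamma$, the map
$$Y\mapsto Y+\eta\operatorname{sgn}(\ell\cdot Y)\,\ell/|\ell|^2$$
is a measure-preserving injection of $\{Y\in U_r:0<|\ell\cdot Y|\le1\}$ into the set where $\rho(\ell\cdot Y)\tilde\chi(Y)=1$. Thus $|R\Psi|\le\|\Psi\|_\infty R(\rho\tilde\chi)$ on all of $E$. Consequently (9) applies to both functions
$$\Phi^\pm=\pm\Psi+\|\Psi\|_\infty\,\rho(s)\tilde\chi(Y).$$
Near $s=0$ they equal $\pm s^j\partial_v^{j+1}\chi(Y)$.

*Step 4: the three coefficients.* For $j=2$, (10) gives
$$\varepsilon^2\mathcal T(\Phi^\pm_\varepsilon)\to\pm2\int\mathbf a(0,Y)\,\partial_v^3\chi\,dY.$$
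By (9) the integral is zero. Since $\chi$ and $v$ are arbitrary, $\mathbf a(0,\cdot)$ is a polynomial of degree at most two on $E_\Omega$. So $a_w$ is such a polynomial near every point of $H_\theta$, and hence on $H_\theta$. Lemma 4 gives the assertion for $A$.

For $j=1$, the first term of (10) vanishes and
$$\varepsilon\mathcal T(\Phi_\varepsilon^\pm)\to\mp\int\mathbf b(0,Y)\,\partial_v^2\chi\,dY.$$
In the same way, $w\cdot b$ is affine on every $H_\theta$, and Lemma 4 shows that $b$ is affine.

Now $\mathbf b$ is linear, say $\mathbf b(s,Y)=\mathbf b(0,Y)+b_1s$. For $j=0$ we have $\int_0^\infty\partial_s^2\Phi^\pm ds=0$ and $\int_0^\infty s\,\partial_s^2\Phi^\pm ds=\pm\partial_v\chi$. Hence
$$\mathcal T(\Phi_\varepsilon^\pm)\to\pm\int\big(b_1-\mathbf c(0,Y)\big)\,\partial_v\chi\,dY.$$
By (9), $c$ is constant on every hyperplane. Any two points lie on a common hyperplane, so $c$ is constant. ∎

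### 3.3 Proofs of Theorems 1 and 3

Section 3.1 shows that (a) implies (b) and (d). Clearly (b) implies (c). By (5), either of (c) and (d) allows us to apply Proposition 1 with $f_k=P_{1/k}\sigma_\theta$. This proves Theorem 1.

Integrating (7) in time gives the estimate in Theorem 3. Conversely, that estimate yields $\|\lambda K_\lambda\sigma_\theta\|_{\mathcal B}\le1+O(1/\lambda)$ when $N(\theta)=1$. With $q_t=(P_t\sigma_\theta-\sigma_\theta)/t$,
$$\lambda(\lambda K_\lambda\sigma_\theta-\sigma_\theta)=\int_0^\infty re^{-r}q_{r/\lambda}\,dr.$$
The pairing of $q_t$ with a test function converges as $t\downarrow0$ by (5), and grows at most exponentially in $t$. By dominated convergence, the right side tends to $\mathcal L\sigma_\theta$ as $\lambda\to\infty$. Proposition 1 applies with $t_k=1/k$ and $f_k=kK_k\sigma_\theta$. ∎

### 3.4 Proof of Theorem 2

*Part (i).* Normalize $N(\theta)=1$. Suppose that the lower limit is finite and is attained along $t_k=\varepsilon_k^2$. Apply Lemma 2 to $P_{t_k}\sigma_\theta$, and let $\nu_k$ be the image of the resulting measure under $\ell\mapsto\ell/\varepsilon_k$. A subsequence has a weak-* limit $\nu$, and $\|\nu\|$ is at most the lower limit. For $\Phi\in C_c^\infty(\mathbb R\times E_\Omega)$, (3) and (4) give
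$$\int R\Phi\,d\nu_k=\iint\varepsilon_k^{-1}(P_{t_k}\sigma_\theta)^\sharp(\varepsilon_ks,Y)\,\partial_s^2\Phi\ \longrightarrow\ \iint\mathbb E\big(s+\sqrt{2\mathbf a(0,Y)}Z\big)_+\partial_s^2\Phi.$$
Hence
$$\int R\Phi\,d\nu=\int\mathbb E\,\Phi\big(\sqrt{2\mathbf a(0,Y)}Z,Y\big)\,dY.$$
By dominated convergence this extends to $\Phi=e^{is}\chi(Y)$ with $\chi\in C_c^\infty(E_\Omega)$. Thus $\int e^{i\ell\cdot Y}d\nu=e^{-\mathbf a(0,Y)}$ on $E_\Omega$. This is the constraint in (2), so the lower bound follows.

Letting $\tau\downarrow0$ in (2) shows that every competitor has $\nu(E)=1$, so $J_\theta\ge1$. A finite infimum is attained, because testing the constraint against $\chi$ pairs $\nu$ with the function $\hat\chi\in C_0(E)$.

If $J_\theta(\Omega)=1$, a minimizer is therefore a probability measure. Under it, $\ell\cdot\bar x$ is centered normal with variance $2a_w(x)$ for each $x\in H_\theta\cap\Omega$. These vectors $\bar x$ span $E$. So $\nu$ has second moments, and $a_w(x)=\frac12\int(\ell\cdot\bar x)^2d\nu$ has the stated form. Conversely, such a polynomial extends to a nonnegative quadratic form on $E$, and a Gaussian measure is a competitor. The last assertion follows from Lemma 4.

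*Part (ii).* Normalize $|w|=1$. Use coordinates $(s,y)$ on $\mathbb R^d$, where $s=\theta\cdot\bar x$ and $y$ is the orthogonal projection of $x$ on $w^\perp\cong\mathbb R^{d-1}$. Let $a_0$ be the value of $a_w$ near infinity. Define
$$v_\varepsilon(z,y)=\varepsilon^{-1}P_{\varepsilon^2}\sigma_\theta(\varepsilon z,y),$$
$$U(z,y)=\mathbb E\big(z+\sqrt{2a_w(0,y)}Z\big)_+,\qquad U^0(z)=\mathbb E\big(z+\sqrt{2a_0}Z\big)_+.$$
All bounds below are uniform in $\theta$. The following lemma is proved in Appendix B.

**Lemma 5.** *The functions $v_\varepsilon-U^0$, for $0<\varepsilon\le1$ and $|w|=1$, form a bounded subset of $\mathcal S(\mathbb R^d)$.*

Here $\Sigma$ is bounded and Lipschitz, so the error in (4) is uniformly $O(t)$; see Appendix A. Hence $|v_\varepsilon-U|\le C\varepsilon(1+|z|)$. On bounded subsets of $\mathcal S$, locally uniform convergence implies convergence in $\mathcal S$. Lemmas 1 and 5 now give, in the variables $(z,y)$,
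$$\|v_\varepsilon-U\|_{\mathcal B}\to0,\qquad\|U\|_{\mathcal B}\le C.$$

Normalize the coefficient of $z$ in each neuron of $U$, using $(-r)_+=r_+-r$. We obtain
$$U(z,y)=\int(z-\ell\cdot\bar y)_+\,d\nu(\ell)+\gamma z+h(y),\qquad\int(1+|\ell|)\,d|\nu|\le C.$$
Letting $z\to-\infty$ shows that $\gamma=0$ and $h=0$. Differentiating twice in $z$ and taking the Fourier transform gives $\int e^{i\tau\ell\cdot\bar y}d\nu=e^{-\tau^2a_w(0,y)}$. The correspondence $\tau\bar x\mapsto\tau\bar y$ identifies $E$ linearly with $\mathbb R^d$. A real measure is determined by its Fourier transform on a half-space through the origin, so $\|\nu\|=J_\theta(\mathbb R^d)$. In particular $J_\theta(\mathbb R^d)\le C$.

The substitution $f\mapsto\varepsilon f(s/\varepsilon,y)$ sends $v_\varepsilon$ to $P_{\varepsilon^2}\sigma_\theta$. It sends $(\alpha z-\ell\cdot\bar y)_+$ to $\sigma_{\alpha\theta-\varepsilon\ell'}$ with $|\ell'|=|\ell|$. Since $N(\theta)$ is bounded below,
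$$N(\alpha\theta-\varepsilon\ell')\le N(\theta)(|\alpha|+C\varepsilon|\ell|).$$
Applying this to $U$ and to $v_\varepsilon-U$, we find
$$\|P_{\varepsilon^2}\sigma_\theta\|_{\mathcal B}\le\big(J_\theta(\mathbb R^d)+o(1)\big)N(\theta)$$
uniformly in $\theta$. Neurons with $w=0$ are fixed by $P_t$. The resulting operator bound passes from finite networks to $\mathcal B$ by weak-* approximation of $\mu$ on $\{N=1\}$ and lower semicontinuity. Part (i) supplies the matching lower bounds. ∎

*Proof of Corollary 1.* Take $\theta=(e_1,0)$ and a competitor $\nu$ in (2). Fix $\tau^2=r(d-1)$. Then
$$\prod_{j=2}^d\exp\big(-r-2re^{-x_j^2}\big)$$
is the Fourier transform of a complex measure on $\mathbb R^{d-1}$ of total variation at most $\|\nu\|$. Each factor is the transform of $e^{-r}(\delta_0+k\,d\xi)$, where $k\in\mathcal S(\mathbb R)$ and $\int k=e^{-2r}-1$. Total variation is multiplicative for product measures, so
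$$\|\nu\|\ge\big(e^{-r}(2-e^{-2r})\big)^{d-1}.$$
Choose $e^{-2r}=2/3$ and apply Theorem 2(i). ∎

### 3.5 Proof of Theorem 4

By Aronson (1968), the kernel of $e^{-t\mathcal E}$ lies between $0$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)-t/\Lambda}$, with $C=C(d,\Lambda)$. In both cases $T$ therefore has a kernel satisfying
$$0\le G(x,y)\le k(x-y),\qquad\int e^{\gamma|x|}k(x)\,dx<\infty,\tag{11}$$
where $k$ and $\gamma>0$ depend only on $d$, $\Lambda$ and $t$. For constant coefficients $T$ is a convolution. It is then bounded on $\mathcal B$, because $\|f(\cdot-y)\|_{\mathcal B}\le(1+|y|)\|f\|_{\mathcal B}$. Conversely, assume the estimate.

*Step 1: ridge data have Barron solutions.* Let $w\in\mathbb Z^d\setminus\{0\}$, $h\in C_c^\infty(\mathbb R)$ and $f(x)=h(w\cdot x)$. Let $\pi$ be the orthogonal projection on $w^\perp$. Put $f_n(x)=f(x)\chi(\pi x/n)$, where $\chi$ is a test function with $\chi(0)=1$. Each $f_n$ is $f_1$ composed with a linear contraction, so $\|f_n\|_{\mathcal B}\le\|f_1\|_{\mathcal B}<\infty$. By (11) and lower semicontinuity, $u=Tf$ is a bounded function in $\mathcal B$.

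*Step 2: these solutions are ridge functions.* Let $\mu$ represent $u$, and let $v\in\mathbb Z^d\cap w^\perp$. Dominated convergence gives
$$u(x+(r+\rho)v)-u(x+rv)\to\rho\int(w'\cdot v)_+\,d\mu(w',\beta')\qquad(r\to\infty).$$
Since $u$ is bounded and $\rho$ is arbitrary, the limit is zero.

Let $\mathcal E_k$ and $T_k$ correspond to the coefficients shifted by $r_kv$. The energy estimate and Assumptions 2 give $\mathcal E_k^{-1}\to\mathcal E^{-1}$ strongly on $L^2$. The continuous functional calculus then gives $T_k\to T$ strongly. Together with (11), this shows that $u(\cdot+r_kv)=T_kf\to u$ in $L^2_{\rm loc}$. Hence $u(\cdot+\rho v)=u$. Such vectors $v$ span $w^\perp$, so $u$ depends only on $w\cdot x$. By (11), this conclusion extends to $h(s)=e^{i\rho s}$.

*Step 3: $T$ is a convolution.* Put $m(x,\xi)=\int G(x,y)e^{i\xi\cdot(y-x)}dy$. If $\xi\ne0$ has rational direction, Step 2 shows that the Fourier transform of $m(\cdot,\xi)$ is supported in $\mathbb R\xi$.

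Let $\varphi\in\mathcal S$ have Fourier support in a closed ball not containing $0$. By (11), $\xi\mapsto\int\varphi(x)m(x,\xi)\,dx$ is real analytic. It vanishes on a dense subset of the nonempty open set of those $\xi\ne0$ for which $\mathbb R\xi$ misses the ball. So it vanishes identically. Thus the bounded function $m(\cdot,\xi)$ has Fourier support in $\{0\}$, and is constant, for every $\xi$.

It follows that $T$ commutes with translations. Since $T$ is an injective function of the self-adjoint operator $\mathcal E$, so does $\mathcal E$. For a real test function $\varphi$, the quadratic form of $\mathcal E$ at $e^{i\xi\cdot x}\varphi$ equals
$$\int(\xi\cdot A\xi)\varphi^2+AD\varphi\cdot D\varphi+c\varphi^2.$$
This is invariant under translations of $\varphi$ for every $\xi$. Hence $A$ is constant, and then so is $c$. ∎

## 4 Conclusion and future works

Among the equations in Assumptions 1, exactly the polynomial diffusions with constant potential can be solved by moving the neurons of a two-layer network at random. Any other diffusion matrix immediately creates neurons with negative outer weights, and $J_\theta$ measures their cost. Two questions remain.

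- We proved equality in Theorem 2 only for compactly supported smooth perturbations without lower-order terms. How far does it extend?
- Without the growth assumption there are further candidates. For $A=(1+|x|^2)(I+x\otimes x)$, the function $a_w$ is quadratic on every $H_{(w,\beta)}$. This suggests a classification on projective space.

## References

[BG] *Representation of solutions of second-order linear equations in Barron space via Green's functions.* Manuscript.

D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

G. Carinci, C. Giardinà, C. Giberti and F. Redig. Dualities in population genetics: a fresh look with new dualities. *Stochastic Process. Appl.* 125, 2015.

Z. Chen, L. Huang, M. Yang and S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381, 2026.

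Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*, 2021.

M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra Appl.* 12, 1975.

M. Choulli, S. Lu and H. Takase. Heat equations in spectral Barron spaces. arXiv:2608.26657, 2026.

P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10, 1966.

W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *Mathematical and Scientific Machine Learning*, 2022a.

W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calc. Var. PDE* 61, 2022b.

D. Filipović and M. Larsson. Polynomial diffusions and applications in finance. *Finance Stoch.* 20, 2016.

C. Foucart and M. Vidmar. Positive Markov processes in Laplace duality. arXiv:2507.09641, 2025.

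P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. Amer. Math. Soc.* 284, 2023.

S. Janson and J. Tysk. Preservation of convexity of solutions to parabolic equations. *J. Differential Equations* 206, 2004.

S. Ji and X. Wang. Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529, 2026.

O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.

M. Larsson and S. Pulido. Polynomial diffusions on compact quadric sets. *Stochastic Process. Appl.* 127, 2017.

P.-L. Lions and M. Musiela. Convexity of solutions of parabolic equations. *C. R. Math.* 342, 2006.

G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

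D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes.* Springer, 1979.

S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.

## A Proof of Lemma 3

All estimates are locally uniform in $x$. Linear growth gives $\mathbb E\sup_{r\le t}|X_r-x|^n\le C_nt^{n/2}$ for $t\le1$. Write $\theta\cdot\bar X_t=z+M_t+I_t$, where
$$z=\theta\cdot\bar x,\qquad M_t=\int_0^tw\cdot\Sigma(X_r)\,dW_r,\qquad I_t=\int_0^tw\cdot b(X_r)\,dr.$$
The moment bounds, continuity of the coefficients and the Itô isometry give
$$\mathbb E|M_t|^3\le Ct^{3/2},\qquad\mathbb E|M_t-w\cdot\Sigma(x)W_t|=o(\sqrt t),\qquad\mathbb E|I_t-t\,w\cdot b(x)|=o(t).$$
If $\Sigma$ is bounded and Lipschitz and $b=0$, the middle quantity is at most $C|w|t$ for all $x$. Now decompose
$$P_t\sigma_\theta-\sigma_\theta=\mathbb E\big[(e^{-\int_0^tc}-1)(z+M_t+I_t)_+\big]+\mathbb E\big[(z+M_t+I_t)_+-(z+M_t)_+\big]+\mathbb E\big[(z+M_t)_+-z_+\big].$$
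The first two terms are $O(t)$, which proves (4). After division by $t$ they converge boundedly, for $z\ne0$, to $-cz_+$ and $(w\cdot b)\mathbf 1_{\{z>0\}}$.

The third term is $\sqrt t\,F_t(x,z/\sqrt t)$, where $F_t(x,r)=\mathbb E(r+M_t/\sqrt t)_+-r_+$. For real $m$, the function
$$r\mapsto(r+m)_+-r_+-m\mathbf 1_{\{r>0\}}$$
lies between $0$ and $(|m|-|r|)_+$, and has integral $m^2/2$. Since $\mathbb EM_t=0$, the third-moment bound gives $0\le F_t\le C/(1+r^2)$. Also $F_t(x,r)$ converges to $\mathbb E(r+\sqrt{2a_w(x)}Z)_+-r_+$, uniformly in $r$, and the integral of this limit in $r$ is $a_w(x)$. Substituting $z=\sqrt t\,r$ and using dominated convergence, we conclude that $t^{-1/2}F_t(x,z/\sqrt t)\to a_w\delta(z)$ as distributions. ∎

## B Proof of Lemma 5

We treat $y$ as a parameter. For $\zeta=(z,\zeta')\in\mathbb R\times\mathbb R^{d-1}$ and $0\le r\le1$, put
$$V(r,\zeta;y)=\varepsilon^{-1}P_{\varepsilon^2r}\sigma_\theta(\varepsilon z,y+\varepsilon\zeta'),\qquad V^0(r,z)=\mathbb E(z+\sqrt{2ra_0}Z)_+.$$
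Then $\partial_rV=\mathcal AV$, where $\mathcal A=\sum a^{ij}(\varepsilon z,y+\varepsilon\zeta')\partial_{\zeta_i}\partial_{\zeta_j}$, and $V(0)=V^0(0)=z_+$.

Let $\omega=e^{\langle z\rangle-\langle\zeta'\rangle}$ with $\langle\cdot\rangle=(1+|\cdot|^2)^{1/2}$, and set $Q=\omega(V-V^0)$. Since $\Sigma$ is bounded, $M_t/\sqrt t$ has Gaussian tails. By Appendix A, $|V-V^0|\le C\sqrt r\,e^{-z^2/C}$. So $Q\in C([0,1];L^2)$, $Q(0)=0$, and
$$(\partial_r-\mathcal M)Q=F,\qquad\mathcal M=\omega\mathcal A\omega^{-1},\qquad F=\omega\,\big(a_w(\varepsilon z,y+\varepsilon\zeta')-a_0\big)\,\partial_z^2V^0.$$
The operator $\mathcal M$ is uniformly elliptic. Its coefficients and all their $(\zeta,y)$-derivatives are bounded, uniformly in $\varepsilon$ and $\theta$.

Suppose that $A$ is constant for $|x|\ge L$. Then $F$ vanishes unless $|\zeta'|\ge|y|-L$. The function $\partial_z^2V^0$ is a Gaussian density of variance $2ra_0$, so $\int e^{2\langle z\rangle}|\partial_z^2V^0|^2dz\le Cr^{-1/2}$. For all $\alpha$, $k$ and $r_0>0$, it follows that
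$$\|\partial_y^\alpha F\|_{L^2(0,1;L^2)}+\|\partial_y^\alpha F\|_{L^2(r_0,1;H^k)}\le C_{\alpha,k,r_0}\,e^{-|y|/2}.$$

We use the standard $L^2$ estimates for this Cauchy problem (Ladyženskaja et al., 1968, Chapters III–IV). For $0<r_0<r_1<1$ they read
$$\|Q\|_{L^2(0,1;H^2)}\le C\|F\|_{L^2(0,1;L^2)},$$
$$\|Q\|_{L^2(r_1,1;H^{k+2})}+\|Q(1)\|_{H^{k+1}}\le C\big(\|F\|_{L^2(r_0,1;H^k)}+\|Q\|_{L^2(0,1;L^2)}\big).$$
Differentiate the equation in $y$, which is justified by difference quotients. The source for $\partial_y^\alpha Q$ consists of $\partial_y^\alpha F$ and of second-order operators with bounded smooth coefficients applied to lower $y$-derivatives of $Q$. Induction on $|\alpha|$ in the two estimates gives $\|\partial_y^\alpha Q(1)\|_{H^k}\le C_{\alpha,k}e^{-|y|/2}$ for all $k$. Sobolev embedding and evaluation at $\zeta'=0$ now yield
$$|\partial_y^\alpha\partial_z^k(v_\varepsilon-U^0)(z,y)|\le C_{\alpha,k}\,e^{-|z|-|y|/2}.\qquad∎$$

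## C An equation in class (a) without an affine flow

Choi (1975) showed that the biquadratic form
$$q(x,w)=\sum_{i\in\mathbb Z/3}\big(x_i^2w_i^2+2x_i^2w_{i+1}^2-2x_ix_{i+1}w_iw_{i+1}\big)$$
is nonnegative but is not a sum of squares of bilinear forms. Larsson & Pulido (2017) used this distinction for diffusions on balls and spheres.

Let $d=3$, $b=0$, $c=0$ and $a_w(x)=|w|^2+q(x,w)$. Then (a) holds. Suppose that there were random matrices $S_t$ such that $X_t^x$ has the law of $S_t\bar x$ for all $x$ and $t$. Then
$$a_w(x)=\lim_{t\downarrow0}\frac1{2t}\,\mathbb E\big(w\cdot(S_t\bar x-x)\big)^2.$$
Each expectation is a sum of squares of bilinear forms in $(w,\bar x)$, and the cone of such sums is closed. Taking the terms of degree two in $x$ would make $q$ a sum of squares, a contradiction. So this equation is solved by the random motion (7) of the neurons, although no random affine change of the input represents it.
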